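\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{propn}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\lambert}{\mathcal{W}}

\title{A Short Proof of the First-Mover Price Cap for Generative AI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative AI model is sold at one price but competes on many tasks. \citet{mahmood2024} models this market as a sequential game between two firms. For two tasks and exponential demand, the main theorem of that work reduces the first mover's problem to monopoly pricing under an explicit price cap, given by either a Lambert $\lambert$ expression or a logarithm. The original proof solves the second firm's problem, treats three ranges of the first firm's price separately, and then reconciles the answers. We give a two-paragraph proof that needs none of these steps. If the second firm's price is written as a markup over the highest price that wins both tasks, then each markup imposes a linear condition on the first firm's price. Both formulas for the cap are the maximum of one function of the markup, and a single identity locates that maximum. The proof also settles what happens at the cap itself, and the result extends to any number of tasks.
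\end{abstract}

\section{Introduction}

The provider of a generative AI model charges the same rate whether a prompt asks for code, a calculation, or a summary. A competitor that enters later therefore has a choice. It can price low and take every task, or it can price high and keep only the tasks on which its model is relatively strong. The firm that entered first earns revenue only in the second case.

\citet{mahmood2024} formalizes this trade-off. After rewriting both firms' problems in piecewise form and solving the latecomer's problem under exponential demand, that paper reaches its main structural result, Theorem~4, which solves the first mover's bi-level problem for two tasks. Its headline conclusion, that the first mover can be shut out at every price, rests on this theorem. The proof starts from a three-case description of the latecomer's optimal price (Theorem~3 and Corollary~1 there). It divides the first mover's prices into three ranges and solves the bi-level constraint on each. Two further chains of inequalities decide when the resulting intervals join and when one is empty.

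In this work, we prove the same theorem, for all parameter values, without computing the latecomer's optimal price. We fix a markup for the latecomer and ask which first-mover prices make that markup worthwhile. Our observations are as follows.
\begin{enumerate}
\item \textbf{For a fixed markup, the constraint is linear in the first mover's price.} The feasible set is therefore a union of intervals that all start at zero, and there are no price ranges to separate or rejoin.

\item \textbf{The two formulas for the cap come from one maximum.} The Lambert $\lambert$ formula is the peak of an elementary function, and the logarithmic formula is its value at the largest allowed markup. The theorem's case condition says whether the peak is within reach.

\item \textbf{The two-task cap solves the problem for any number of tasks.} The proof identifies the feasible set exactly, ties included, so the result can be applied to pairs of options in a larger market (Appendix~\ref{app:extension}).
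\end{enumerate}

\section{Related literature}

\textbf{Pricing AI products.}
The model, the two formulas for the cap, and the sufficient condition for zero revenue are due to \citet{mahmood2024}. That paper is the closest to ours, and we know of no other proof of its theorem. Later work studies different models, including menus of token budgets \citep{bergemann2026} and Stackelberg games in which users route requests among providers \citep{guo2025}.

\textbf{Undercutting and price leadership.}
The idea that a first mover restrains itself so that its rival prefers not to undercut appears in the judo economics of \citet{gelman1983} and in price leadership with loyal consumers \citep{deneckere1992}. The demand share $\alpha$ below plays the role of the captive-to-reach ratio of \citet{armstrong2019}. The equation defining our constant $w$ is the familiar indifference between serving captives at the monopoly price and serving everyone at a lower price; see also \citet{narasimhan1988}.

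\textbf{Fractional programming.}
For a positive denominator $M$, the inequality $N(u)\ge\lambda M(u)$ has a solution exactly when $\lambda\le\max_u N(u)/M(u)$. This standard correspondence underlies the method of \citet{dinkelbach1967}. It is also known that the ratio of a logarithm to an affine function is maximized using the Lambert $\lambert$ function; see \citet[Section V-A]{isheden2012}. Our contribution is to reduce the whole bi-level pricing constraint to one such ratio. The proofs do not invoke results from any of these works.

\section{Main model}

We recall the setting of \citet{mahmood2024}.

\subsection{Problem setup}

\textbf{Tasks and models.}
There are $T\ge2$ tasks. Firm A charges $q$ per prompt and firm B charges $p$. A prompt for task $t$ succeeds with probability $W_t\in(0,1)$ on A's model and $V_t\in(0,1)$ on B's model. Users prompt until they succeed.

\textbf{Demand.}
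The firm chosen for task $t$ faces a demand $D_t$ evaluated at its own price. The other firm sells nothing for that task.

\subsection{User preference between the models}

With independent attempts, the expected costs of completing task $t$ are $q/W_t$ and $p/V_t$. Users choose the cheaper model and break ties in favor of B. Writing $\kappa_t:=V_t/W_t$ for the competitive ratio, we see that B wins task $t$ exactly when $p\le\kappa_tq$. Only this rule matters below, so the $\kappa_t$ may be any positive numbers. Tasks with equal ratios can be merged, and we label the tasks so that $\kappa_1>\dots>\kappa_T>0$.

\section{Pricing generative AI models}

\paragraph{Pricing problem.}
The revenues are
\[
R_A(q|p)=q\sum_{t:\,p>\kappa_tq}D_t(q),
\qquad
R_B(p|q)=p\sum_{t:\,p\le\kappa_tq}D_t(p).
\]
Firm A commits to $q$, and B then chooses a best response. Since $q=0$ earns nothing, A's problem is
\begin{equation}\label{eq:game}
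\max_{q>0,\;p}\ \Big\{R_A(q|p)\ \Big|\ p\in\arg\max_{p'\ge0}R_B(p'|q)\Big\}.
\end{equation}
For continuous demand a best response exists, because $R_B(\cdot|q)$ is upper semicontinuous and vanishes beyond $\kappa_1q$.

\paragraph{Two tasks.}
Let $T=2$. Firm B either \emph{undercuts}, winning both tasks with a price in $(0,\kappa_2q]$, or \emph{accommodates}, winning only the first task with a price in $(\kappa_2q,\kappa_1q]$. Its other prices earn nothing. Its best revenue from undercutting is
\[
U(q):=\max_{0<p\le\kappa_2q}\ p\big(D_1(p)+D_2(p)\big).
\]
For positive, continuous demand, some best response leaves a task to A exactly when some accommodating price earns at least $U(q)$. Thus \eqref{eq:game} becomes
\begin{equation}\label{eq:bilevel}
\max_{q>0}\ qD_2(q)
\quad\text{s.t.}\quad
pD_1(p)\ge U(q)\ \text{ for some }p\in(\kappa_2q,\kappa_1q],
\end{equation}
and A earns zero at every infeasible price.

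The \emph{strict version} of \eqref{eq:bilevel} has $>$ in place of $\ge$. It requires every best response to accommodate. \citet{mahmood2024} defines the game by \eqref{eq:game} but displays the two-task problem with the strict constraint, so we treat both versions.

\section{Structural analysis under exponential demand}

\begin{assumption}\label{ass:exp}
There are constants $a_1,\dots,a_T,b>0$ such that $D_t(p)=a_te^{-bp}$ for every task $t$.
\end{assumption}

Task $t$ then yields revenue $a_tf(p)$ at price $p$, where $f(p):=pe^{-bp}$. The function $f$ increases up to $1/b$ and decreases afterwards.

\subsection{The first mover's price cap}

Let $\lambert$ be the principal branch of the Lambert function, that is, the inverse of $y\mapsto ye^y$ on $[-1,\infty)$. Put
\[
\alpha:=\frac{a_1}{a_1+a_2},\qquad w:=-\lambert(-\alpha/e).
\]
Equivalently, $w$ is the number in $(0,1)$ with $we^{1-w}=\alpha$.

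\begin{thm}[{\citealp[Theorem 4]{mahmood2024}}]\label{thm:main}
Let $T=2$ and let Assumption~\ref{ass:exp} hold. Define
\begin{equation}\label{eq:cap}
\bar q:=
\begin{cases}
\dfrac{w}{b\kappa_2} & \text{if }\dfrac{\kappa_2}{\kappa_1}\le w,\\[3ex]
\dfrac{\log(\kappa_1/\kappa_2)+\log\alpha}{b(\kappa_1-\kappa_2)} & \text{otherwise.}
\end{cases}
\end{equation}
The feasible prices in \eqref{eq:bilevel} are exactly those with $0<q\le\bar q$. Hence firm A's problem is equivalent to
\[
\max\big\{qa_2e^{-bq}\ \big|\ 0<q\le\bar q\big\}.
\]
The strict version has the feasible prices $0<q<\bar q$ and the same supremum.
\end{thm}

The proof, given in Appendix~\ref{app:proofs}, has a simple picture. Suppose B multiplies the highest undercutting price $\kappa_2q$ by a markup $u\in(1,\kappa_1/\kappa_2]$. The higher price and the lost task together change its log-revenue by $\log(\alpha u)$, while the decay of demand costs it $b\kappa_2q(u-1)$. The first quantity traces a fixed concave arc. The second is a line through $(1,0)$ whose slope A controls. The cap corresponds to the steepest such line that still meets the arc. That line is either tangent to the arc or passes through its right endpoint, which explains the two formulas in \eqref{eq:cap}.

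The last sentence of the theorem makes explicit a point that the original statement passes over. At $q=\bar q$, firm B is indifferent between accommodating and undercutting. If $0<\bar q\le1/b$, the optimal revenue is therefore attained in \eqref{eq:bilevel} but only approached in the strict version.

\subsection{When the first mover earns revenue}

The economic consequences follow directly from the cap.

\begin{propn}\label{prop:revenue}
In the setting of Theorem~\ref{thm:main}, if $\kappa_2/\kappa_1\ge\alpha$, then for every $q>0$, every best response of B wins both tasks. Otherwise, A earns positive revenue and its optimal price is $\min\{\bar q,1/b\}$. In particular, the monopoly price $1/b$ is optimal whenever $\kappa_2\le w\min\{\kappa_1,1\}$.
\end{propn}

This contains Propositions~1 and~2 of \citet{mahmood2024}, the latter with the minus sign in the argument of $\lambert$ that appears in its proof there. The shut-out condition has a direct reading. By giving up the second task, B keeps only a fraction $\alpha$ of the market and can raise its price by a factor of at most $\kappa_1/\kappa_2$. If the product of these numbers is at most one, accommodation never pays.

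\section{Conclusion}

The first mover's price cap is the highest price at which some markup is still worthwhile for its rival. Describing it this way replaces the analysis of best responses over several price ranges with one linear inequality and one elementary maximum.

\textbf{Limitations.}
We keep the assumptions of the original theorem: known performance and demand, one pricing decision per firm, no serving costs, and a price sensitivity shared by all tasks. The linearity on which the proof rests is specific to this demand model.

\textbf{Societal impact.}
The results describe when two providers can coexist in a stylized market. They make no empirical claim about existing AI markets.

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\alpha=we^{1-w}$, for every $u>1$ we have
\[
\varphi(u):=\frac{\log(\alpha u)}{u-1}=w-\frac{wu-1-\log(wu)}{u-1}.
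\]
The function $z-1-\log z$ is nonnegative for $z>0$ and decreases to zero on $(0,1]$. Hence $\varphi\le w<1$, and $\varphi$ increases on $(1,1/w]$ to $\varphi(1/w)=w$. Therefore
\begin{equation}\label{eq:max}
\max_{1<u\le\kappa_1/\kappa_2}\varphi(u)
=\varphi\big(\min\{1/w,\ \kappa_1/\kappa_2\}\big)
=b\kappa_2\bar q.
\end{equation}

Fix $q>0$ and put $p_0:=\kappa_2q$. The accommodating prices are $up_0$ with $1<u\le\kappa_1/\kappa_2$, and
\begin{equation}\label{eq:linear}
a_1f(up_0)\ge(a_1+a_2)f(p_0)
\iff \alpha u\ge e^{bp_0(u-1)}
\iff bp_0\le\varphi(u).
\end{equation}
These inequalities are necessary for $a_1f(up_0)\ge U(q)$, because $U(q)\ge(a_1+a_2)f(p_0)$. They are also sufficient: they force $bp_0<1$, so $f$ increases on $(0,p_0]$ and $U(q)=(a_1+a_2)f(p_0)$. Thus $q$ is feasible exactly when $b\kappa_2q\le\varphi(u)$ for some $u\in(1,\kappa_1/\kappa_2]$, which by \eqref{eq:max} means $q\le\bar q$. With strict inequalities in \eqref{eq:linear}, the same argument gives $q<\bar q$ for the strict version. The two suprema agree because $f$ is continuous.
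\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:revenue}]
The sign of $\varphi(u)$ is that of $\alpha u-1$, so \eqref{eq:max} gives $\bar q>0$ exactly when $\alpha\kappa_1/\kappa_2>1$. If this fails, no price is feasible and every best response undercuts. If it holds, $f$ is maximized on $(0,\bar q]$ at $\min\{\bar q,1/b\}$. Finally, if $\kappa_2\le w\min\{\kappa_1,1\}$, then the first case of \eqref{eq:cap} applies and $\bar q=w/(b\kappa_2)\ge1/b$.
\end{proof}

\section{Extension from two tasks to many tasks}\label{app:extension}

For general $T$, \citet[Theorem 2]{mahmood2024} leaves A's problem as a family of bi-level programs. Under exponential demand, Theorem~\ref{thm:main} yields an explicit solution. Write $\bar a_t:=a_1+\dots+a_t$. For $s<j$, let $\bar q_{sj}$ be the cap \eqref{eq:cap} of the two-task market with competitive ratios $\kappa_s,\kappa_j$ and base demands $\bar a_s,\ \bar a_j-\bar a_s$. Put
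\[
Q_t:=\max_{s\le t}\ \min_{j>t}\ \bar q_{sj},\qquad 1\le t<T.
\]

\begin{thm}\label{thm:many}
Let Assumption~\ref{ass:exp} hold. Firm B has a best response to $q>0$ that leaves all of the tasks $t+1,\dots,T$ to A if and only if $q\le Q_t$. The value of \eqref{eq:game} is
\begin{equation}\label{eq:many}
\max_{t:\,Q_t>0}\ (\bar a_T-\bar a_t)\,f\big(\min\{Q_t,1/b\}\big),
\end{equation}
where an empty maximum is zero. This value is positive if and only if $\kappa_s\bar a_s>\kappa_T\bar a_T$ for some $s<T$.
\end{thm}

\begin{proof}
Fix $q>0$ and let $v_t:=\bar a_t\max_{0<p\le\kappa_tq}f(p)>0$. The tasks that B wins always form an initial segment. A price that wins exactly the tasks $1,\dots,t$ earns at most $v_t$. A price attaining the maximum in $v_t$ earns at least $v_t$, and strictly more if it wins any further task. Hence B's optimal revenue is $\max_jv_j$, and some best response wins exactly the tasks $1,\dots,t$ if and only if $v_t=\max_jv_j$.

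Apply this observation to the two-task market defining $\bar q_{sj}$, whose two values are $v_s$ and $v_j$. Theorem~\ref{thm:main} gives
\[
v_s\ge v_j\iff q\le\bar q_{sj}.
\]
In the full market, some best response wins at most $t$ tasks exactly when some $s\le t$ satisfies $v_s\ge v_j$ for all $j>t$. This is the condition $q\le Q_t$.

Firm A's revenue at $q$ in \eqref{eq:game} is therefore the largest of the numbers $(\bar a_T-\bar a_t)f(q)$ with $q\le Q_t$, or zero if there are none. Maximizing each over $q$ gives \eqref{eq:many}. Since $Q_t$ is nondecreasing in $t$, this value is positive exactly when $Q_{T-1}=\max_{s<T}\bar q_{sT}>0$. By the proof of Proposition~\ref{prop:revenue}, $\bar q_{sT}>0$ exactly when $\kappa_T/\kappa_s<\bar a_s/\bar a_T$.
\end{proof}

\end{document}
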